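\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\var}{Var}
\newcommand{\uC}{\underline{C}}
\newcommand{\oC}{\overline{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Subsample Sizes for Two-Way Cluster-Robust\\ Variance Estimation with Bounded Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many cells of a two-way clustered array must be read to recover its full-sample cluster-robust variance estimate $V$? We consider $n\times n$ arrays with entries in $[-1,1]$ and require an error of smaller order than $V+n^{-2}$, uniformly over arrays. Recovery is possible if and only if the subsample size grows faster than $n^{3/2}$ under Bernoulli subsampling, faster than $n\log^2 n$ under the best design fixed in advance, and faster than $n\log n$ when cells may be chosen sequentially. The result extends to rectangular arrays with polynomially related sides. In particular, no scheme succeeds at the size of order $n$ that Chiang, Li and Sasaki recommend for estimating the mean. We also find the exact power envelope for detecting cluster dependence in a Gaussian model with known mean, unit noise variance, and effects bounded by one in a single dimension. With $L\to\infty$ sequentially chosen cells, $L=o(n\log n)$, and effect variance at least $\lambda\log L/L$, the minimax type II error at level $\alpha$ tends to $(1-\alpha)\exp(-\lambda\sqrt{\pi e/2})$. The limit is the same whether or not the clustered dimension is known.
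\end{abstract}

\section{Introduction}\label{sec:intro}

When each observation in a large data set is costly to retrieve or process, a researcher may prefer to work with a small part of it. \citet{CLS} study this practice, called algorithmic subsampling, for two-way clustered data such as products observed across markets. For an $n\times n$ array they recommend a Bernoulli subsample of about $cn$ cells, with $c$ a constant. They prove that the subsample mean is asymptotically normal at rate $\sqrt n$, even if the full-sample mean is degenerate.

In their application, the expensive step is the variance estimate. They mention the obvious shortcut, which is to keep the full-sample point estimate and subsample only for its standard error, and they set it aside as not robust. This raises a question about the reach of their method. Could a better estimator, or a better choice of cells, recover the full-sample standard error from $cn$ cells whatever the degree of degeneracy? If not, how many cells are needed?

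We answer both questions for bounded arrays. Let $V$ be the full-sample variance estimate. We ask for an error of smaller order than $V+n^{-2}$, where $n^{-2}$ is the order of $V$ for independent data. Theorem \ref{thm:thresholds} shows that this is possible uniformly over arrays exactly when the subsample size grows faster than
\[
\underbrace{n^{3/2}}_{\text{Bernoulli}},\qquad
\underbrace{n\log^2 n}_{\text{cells chosen in advance}},\qquad
\underbrace{n\log n}_{\text{cells chosen sequentially}} .
\]
The lower bounds apply to every estimator, and they already hold for separately exchangeable arrays of signs. Thus Bernoulli subsampling can be improved by a factor of order $\sqrt n/\log n$, and by no more.

The logarithm in the sequential threshold has a simple source. A small row variance $v$ may come from a fraction $\eps$ of rows with effects of size $\delta$, for any pair with $\eps\delta^2=v$. Weak and common effects call for many cells from a few rows. Strong and rare effects call for a few cells from many rows. A sequential scheme might hope to serve all values of $\delta$ for the price of one. Our main lemma shows that it cannot.

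This lemma is sharp down to its constant. Theorem \ref{thm:envelope} concerns a Gaussian model with known mean and noise variance, and with bounded effects in one of the two dimensions. It gives the limiting minimax power of tests for cluster dependence that read $o(n\log n)$ cells. Apart from a random screening of first readings, the optimal rule reads a row for as long as its running $z$-statistic exceeds one in absolute value. Rows and columns can be examined with almost the same cells, so ignorance of the clustered dimension costs nothing to first order.

{\bf Relation to the Literature:}
Algorithmic subsampling was brought to econometrics by \citet{LeeNg}. Two-way cluster-robust variances are developed in \citet{CGM}, with asymptotic theory in \citet{DDG} and \citet{Menzel}. The closest successor of \citet{CLS} is \citet{HLSW}, who replace Bernoulli subsamples by repeated matchings and study the length of uniformly exact intervals. Their standard error uses the whole array. The impossibility results in this literature concern what the whole array reveals about a population. Ours concern what a part of the array reveals about a statistic of the whole.

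The closest mathematical work is on searching for a biased coin in a large collection. When the fraction $\eps$ of biased coins and the bias $\delta$ are known, the sequential cost is of order $1/(\eps\delta^2)$ \citep{MTN,CK}. Flipping every coin equally often costs an extra factor $\log(1/\eps)$ \citep{MTN,JHR}, and this effect accounts for one of the two logarithms in our second threshold. For unknown $(\eps,\delta)$, \citet{JHR} come within logarithmic factors of the lower bound for known parameters. For our detection problem we prove that a logarithmic loss is unavoidable, and we find its constant. Related functionals are studied by \citet{LV} and \citet{WBHJT}, and \citet{SAS} optimize nested simulation designs for the variance of a conditional mean. To our knowledge, neither the two logarithmic thresholds nor the power envelope has appeared before.

We borrow several devices. Sparse mixtures as hard alternatives go back to \citet{Ingster}. Spreading a budget over scales is Levin's investment strategy; see \citet{Goldreich}. The critical role of the boundary $\pm\sqrt t$ for expected exit times is due to \citet{BF}, \citet{Breiman} and \citet{Shepp}. Our Bernoulli upper bound is a routine use of the weights of \citet{HT}.

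{\bf Organization:}
Section \ref{sec:variance} presents the main lemma and the three thresholds. Section \ref{sec:testing} presents the power envelope, and Section \ref{sec:conclusion} discusses what remains open. Appendix \ref{app:main} proves the main results, using the lemmas of Appendix \ref{app:lemmas}.

\section{Subsampling for Variance Estimation}\label{sec:variance}

Let $Y=(Y_{ij})\in[-1,1]^{N\times M}$ have row means $\bar Y_{i\cdot}$, column means $\bar Y_{\cdot j}$ and overall mean $\bar Y$. The entries may be outcomes, or bounded influence values of a given estimator. Write $\uC=\min\{N,M\}$ and $\oC=\max\{N,M\}$. Limits are taken along a sequence of sizes with $\uC\to\infty$. Define
\[
s_1^2=\frac1N\sum_{i=1}^N(\bar Y_{i\cdot}-\bar Y)^2,\qquad
s_2^2=\frac1M\sum_{j=1}^M(\bar Y_{\cdot j}-\bar Y)^2,\qquad
D=D(Y)=Ms_1^2+Ns_2^2 .
\]
The full-sample cluster-robust estimate of $\var(\bar Y)$ is $V=D/(NM)$. It equals $\widetilde\Gamma_1/\uC$ in Section 3.2 of \citet{CLS}, for the mean and with every cell selected. For i.i.d.\ entries, $D$ converges to twice their variance.

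A \emph{scheme} draws a random seed independently of the data and reads some cells. Its output may be any measurable function of its \emph{transcript}, which consists of the seed and the positions and values of the cells read. We compare three classes of schemes with budget $L$, and attach a threshold $L^*$ to each.
\begin{center}
\begin{tabular}{lll}
\hline\hline
Class & Cells read & $L^*$\\
\hline
Bernoulli & each independently, with probability $p=\min\{1,L/(NM)\}$ & $\oC\sqrt{\uC}$\rule{0pt}{2.8ex}\\
Nonadaptive & at most $L$, determined by the seed & $\oC\log^2\uC$\\
Adaptive & at most $L$, each determined by the seed and earlier values & $\oC\log\uC$\\
\hline\hline
\end{tabular}
\end{center}

Our upper bounds hold for every fixed array. Our lower bounds use only random arrays of the following kind.

\begin{assumption}[Sampling]\label{a:sampling}
$Y_{ij}=f(\xi_i,\xi'_j,\xi''_{ij})$, where all the $\xi_i$, $\xi'_j$ and $\xi''_{ij}$ are i.i.d.\ uniform, and the measurable function $f$ may depend on $(N,M)$.
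\end{assumption}

\noindent
Such arrays are separately exchangeable and dissociated, as in \citet{CLS}. Allowing $f$ to vary with the sample size admits nearly degenerate designs.

\subsection{The Indistinguishability Lemma}

Consider the Gaussian array $G_{ij}=a_i+e_{ij}$, where the $e_{ij}$ are i.i.d.\ standard normal and independent of $(a_i)$. Under $P_0$, every $a_i$ is zero. Under $P_{v,\eps}$, the $a_i$ are i.i.d., equal to each of $\pm\delta$ with probability $\eps/2$ and to zero otherwise, where $\delta^2=v/\eps$. Thus $\var(a_i)=v$ for every $\eps$.

We may suppose that no cell is read twice. Let $t_i$ be the number of cells read in row $i$, and let $S_i$ be their sum. Given $(a_i)$, the transcript has density $\prod_i\exp(a_iS_i-a_i^2t_i/2)$ with respect to $P_0$. Its likelihood ratio under $P_{v,\eps}$ is therefore
\begin{equation}\label{eq:lr}
\LR_\delta=\prod_{i=1}^N\bigl\{1-\eps+\eps\,\ell_\delta(S_i,t_i)\bigr\},
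\qquad \ell_\delta(x,t)=\cosh(\delta x)\,e^{-\delta^2t/2}.
\end{equation}
Throughout, $\gamma=\sqrt{\pi e/2}\approx2.07$.

\begin{lemma}[Indistinguishability]\label{lem:main}
Let $v>0$ and $0<\eps_0<\eps_1\le1$ depend on the sample size, and put $H=\log(\eps_1/\eps_0)$. Suppose that $H\to\infty$, $\eps_1H\to0$ and $\limsup vL/H\le\lambda<\infty$. Then, for any adaptive schemes with budget $L$ and any events $\cE$ determined by their transcripts,
\[
\sup_{\eps_0\le\eps\le\eps_1}P_{v,\eps}(\cE)\ \ge\ e^{-\gamma\lambda}P_0(\cE)-o(1).
\]
\end{lemma}

\noindent
See Appendix \ref{app:lemma} for the proof. In effect, the budget is divided by $H$, the logarithmic range of the unknown sparsity. The proof bounds the evidence that one row supplies against all values of $\delta$ together by a potential function. One more reading raises this potential by at most a constant in expectation, in whatever order the rows are visited.

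\subsection{The Subsample Size Thresholds}

We say that a sequence of schemes with outputs $\widehat D$ \emph{recovers the variance estimate} if
\begin{equation}\label{eq:recover}
\sup_{Y\in[-1,1]^{N\times M}}P\Bigl(|\widehat D-D(Y)|>\eta\,\{1+D(Y)\}\Bigr)\to0
\quad\text{for every }\eta>0,
\end{equation}
where the probability is over the seed. When $D$ is bounded away from zero, this says that $\widehat D/D\to1$. The subsample standard error then inherits the first-order behavior of the full-sample one. The version of \citet{CGM} subtracts the sample variance of the entries from $D$. That term can be estimated consistently from any diverging number of cells, so it does not affect the problem.

\begin{assumption}[Dimensions]\label{a:dim}
$\log\oC=O(\log\uC)$.
\end{assumption}

\noindent
This condition allows $\uC/\oC\to0$. It is used only for the two logarithmic upper bounds.

\begin{theorem}[Subsample Size Thresholds]\label{thm:thresholds}
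Fix one of the three classes, with threshold $L^*$.
\begin{enumerate}
\item[(i)] If Assumption \ref{a:dim} holds and $L/L^*\to\infty$, then some sequence of schemes in the class with budget $L$ satisfies \eqref{eq:recover}.
\item[(ii)] If $L/L^*\not\to\infty$, then no such sequence satisfies \eqref{eq:recover}. In fact, for each such sequence there are $\{-1,1\}$-valued arrays obeying Assumption \ref{a:sampling} for which $(\widehat D-D)/(1+D)$ does not tend to zero in probability.
\end{enumerate}
\end{theorem}

\noindent
See Appendix \ref{app:thresholds} for the proof. The two logarithmic schemes repeat one simple trial. They draw two rows and a uniform number $U$, and test whether half the difference of the two row means exceeds $\sqrt U$ in absolute value. The frequency of positive answers estimates $s_1^2/2$. The adaptive scheme saves a logarithm by abandoning unpromising trials early.

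Knowing the full-sample mean would not make \eqref{eq:recover} attainable with a smaller budget. We show this at the end of Appendix \ref{app:thresholds}.

\subsection{Application to Conservative Standard Errors}

At the budget recommended by \citet{CLS}, one might settle for an upper bound on the full-sample standard error. Any such bound must be loose.

\begin{corollary}\label{cor:conservative}
Let $N=M=n$ and $L\le cn$ for a constant $c$. Suppose that schemes in one of the three classes satisfy $P(\widehat D\ge D(Y))\ge2/3$ for every $Y\in[-1,1]^{n\times n}$. If the entries are i.i.d.\ fair signs, then $D\to2$ in probability, whereas
\[
P\bigl(\widehat D\ge c'L^*/n\bigr)>1/2
\]
for all large $n$. Here $c'>0$ depends only on $c$.
\end{corollary}

\noindent
See Appendix \ref{app:cor} for the proof. With probability about one half or more, the standard error is thus too large by a factor of order at least $n^{1/4}$, $\log n$ and $\sqrt{\log n}$ in the three classes, respectively.

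\section{Application to Testing for Cluster Dependence}\label{sec:testing}

We now show that the constant $\gamma$ in Lemma \ref{lem:main} is the right one. The null hypothesis is $P_0$, under which the $G_{ij}$ are i.i.d.\ standard normal. Let $\mathcal H_1(v)$ be the set of laws of $G_{ij}=a_i+e_{ij}$ in which the $a_i$ are i.i.d.\ and independent of $(e_{ij})$, with
\[
|a_i|\le1,\qquad E[a_i]=0,\qquad \var(a_i)\ge v .
\]
The distribution of the effects is otherwise unrestricted. Define $\mathcal H_2(v)$ in the same way, with column effects in place of row effects. For a set $\mathcal H$ of alternatives, let
\[
\beta_{L,\alpha}(\mathcal H)=\inf\ \sup_{P\in\mathcal H}P(\text{the test accepts}),
\]
where the infimum is over adaptive tests with budget $L$ and size at most $\alpha$.

\begin{theorem}[Power Envelope]\label{thm:envelope}
Fix $\alpha\in(0,1)$ and $\lambda>0$. Suppose that $L\to\infty$ and $L=o(\uC\log\uC)$, and put $v=\lambda\log L/L$. Then
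\[
\lim\beta_{L,\alpha}\bigl(\mathcal H_1(v)\bigr)
=\lim\beta_{L,\alpha}\bigl(\mathcal H_1(v)\cup\mathcal H_2(v)\bigr)
=(1-\alpha)\exp\Bigl(-\lambda\sqrt{\pi e/2}\Bigr).
\]
\end{theorem}

\noindent
See Appendix \ref{app:envelope} for the proof. The theorem covers the budget $L=cn$ on a square array. There the adaptive detection boundary for the effect variance is $\log n/n$. A Bernoulli subsample of the same size has asymptotically trivial power against some alternatives with any given variance $o(n^{-1/2})$, by \eqref{eq:kl} below.

The test rests on an identity. If $X$ is a Brownian motion with drift $a$, then
\[
\bigl(X(1)^2-1\bigr)\,\one\bigl\{|X(t)|>\sqrt t\text{ for all }t\ge1\bigr\}
\]
is nonnegative and has expectation exactly $a^2$. Suppose that we retain a row with probability roughly proportional to $(X(1)^2-1)_+$, and then follow it until it meets the square-root boundary. Its chance of never being dismissed is roughly proportional to $a^2$. The resulting power guarantee depends on the effects only through their variance.

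\section{Conclusion}\label{sec:conclusion}

On a bounded square array, a subsample of order $n$ supports robust inference based on the subsample mean, but it cannot uniformly recover the full-sample standard error. That task requires more than $n\log n$ cells, more than $n\log^2n$ without sequential choice, and more than $n^{3/2}$ under Bernoulli selection. Each bound is attained up to an arbitrarily slowly diverging factor.

We have counted only cells read, so the results matter when access to cells is the binding cost. Some tail restriction is needed in Theorem \ref{thm:thresholds}, since one huge entry can determine $D$; the thresholds under moment conditions remain open. The lower bound in Theorem \ref{thm:envelope} persists for any larger set of alternatives. We have not shown that its constant is attained when row and column effects are present together, or when the noise distribution is unknown.

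\appendix
\section*{Appendix}

We write $x\lesssim y$ when $x$ is at most a constant times $y$, with the constant independent of the sample size and the array. We also write $x\wedge y=\min\{x,y\}$ and $x_+=\max\{x,0\}$.

\section{Proofs of the Main Results}\label{app:main}

\subsection{Proof of Lemma \ref{lem:main}}\label{app:lemma}

\begin{proof}
All expectations and $o_P$ terms refer to $P_0$. Fix $\gamma'>\gamma$, and take the function $u$ and the constant $A\ge2$ from Lemma \ref{lem:potential}. Put $\delta_0^2=v/\eps_1$ and $\delta_1^2=v/\eps_0$. Then $\mu(d\delta)=(2/H)\,d\delta/\delta$ is a probability measure on $[\delta_0,\delta_1]$. Integrals below are over this interval, with $\eps=v/\delta^2$.

\emph{Step 1: reduction to a sum over rows.}
Since $\sum_i(S_i^2-t_i)$ is a martingale in the number of readings,
\begin{equation}\label{eq:energy}
E\sum_i(S_i^2+t_i)\le2L .
\end{equation}
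We have $|\ell\wedge A-1|\le A|\log\ell|$ for $\ell>0$, and $0\le\log\cosh z\le z^2/2$. Hence
\begin{equation}\label{eq:trunc}
|\ell_\delta(x,t)\wedge A-1|\le A\min\{1,\ \delta^2(x^2+t)/2\}.
\end{equation}
Define
\[
F(x,t)=\int\{1-\ell_\delta(x,t)\wedge A\}\,\frac{d\delta}{\delta^3},\qquad B=A/\delta_0^2 .
\]
By \eqref{eq:energy} and \eqref{eq:trunc},
\begin{equation}\label{eq:F}
|F|\le B,\qquad E\sum_i|F(S_i,t_i)|\le AHL/2 .
\end{equation}
Replace $\ell_\delta$ by $\ell_\delta\wedge A$ in \eqref{eq:lr}, and use $-\log(1+z)\le-z+z^2$ for $z\ge-1/2$. Once $\eps_1\le1/2$, this gives
\begin{equation}\label{eq:loglr}
-\int\log\LR_\delta\,\mu(d\delta)\le\frac{2v}{H}\sum_iF(S_i,t_i)
+\sum_i\int\eps^2\{\ell_\delta(S_i,t_i)\wedge A-1\}^2\mu(d\delta).
\end{equation}
By \eqref{eq:energy}, \eqref{eq:trunc} and $\eps^2\delta^2\le\eps_1v$, the last term has expectation at most $A^2\eps_1vL=O(\eps_1H)=o(1)$.

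\emph{Step 2: a bounded potential.}
Let
\[
f(x,t)=\int\{\ell_\delta(x,t)-1\}\,\frac{d\delta}{\delta^3},\qquad
\Psi=B\wedge\Bigl(\frac{\gamma'}2u-f\Bigr).
\]
Since $1-\ell\wedge A=(\ell-A)_+-(\ell-1)$, Lemma \ref{lem:potential}(ii) gives $-B\le F\le\Psi\le B$. Also $\Psi(0,0)=0$. For standard normal $Z$ we have $Ef(x+Z,t+1)=f(x,t)$. Jensen's inequality and Lemma \ref{lem:potential}(i) therefore give
\[
E\Psi(x+Z,t+1)\le\Psi(x,t)+\gamma'/2 .
\]
Let $\Delta_s$ be the change in $\sum_i\Psi(S_i,t_i)$ at the $s$th reading, with $\Delta_s=0$ once the scheme has stopped. Its conditional mean $m_s$, given the seed and the earlier readings, is at most $\gamma'/2$. Consequently
\begin{equation}\label{eq:doob}
\sum_iF(S_i,t_i)\le\sum_{s=1}^L\Delta_s\le\frac{\gamma'L}{2}+\sum_{s=1}^L(\Delta_s-m_s).
\end{equation}

\emph{Step 3: the martingale is negligible.}
Let $\psi_s$ be the value of $\Psi$ for the selected row just before reading $s$. That reading changes $\sum_i\{B-\Psi(S_i,t_i)\}^2$ by $\Delta_s^2-2(B-\psi_s)\Delta_s$, and $0\le B-\psi_s\le2B$. Summing over $s$ and taking expectations,
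\[
E\sum_s\Delta_s^2\le E\sum_i\bigl[\{B-\Psi(S_i,t_i)\}^2-B^2\bigr]+2B\gamma'L .
\]
Now $(B-\Psi)^2-B^2\le3B(-\Psi)_+\le3B|F|$. By \eqref{eq:F}, the right side is $O(BHL)$. Since $vB=A\eps_1$, the martingale in \eqref{eq:doob}, multiplied by $2v/H$, has variance $O(\eps_1vL/H)=o(1)$.

Combining \eqref{eq:loglr} and \eqref{eq:doob} with Jensen's inequality yields
\[
\int\LR_\delta\,\mu(d\delta)\ge\exp\{-\gamma'\lambda-o_P(1)\}.
\]
Therefore
\[
\int P_{v,\eps}(\cE)\,\mu(d\delta)=E\Bigl[\one_{\cE}\int\LR_\delta\,\mu(d\delta)\Bigr]\ge e^{-\gamma'\lambda}P_0(\cE)-o(1).
\]
As $\gamma'>\gamma$ was arbitrary, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:thresholds}}\label{app:thresholds}

\begin{proof}[Proof of part (i)]
Fix any sequence of arrays. It suffices to estimate $s_1^2$ with error $o_P(s_1^2+1/M)$, since $s_2^2$ is handled by transposition. In the Bernoulli class the same subsample serves both. In the other classes each receives half of the budget.

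\emph{Bernoulli schemes.}
Here $Np^2\to\infty$, and hence $Np\to\infty$. Let $Z_{ij}$ be the selection indicators. For arrays $y$ and $z$, put
\[
Q(y,z)=\frac1{NM^2}\sum_i\sum_{j,j'}\frac{Z_{ij}Z_{ij'}}{E[Z_{ij}Z_{ij'}]}\,y_{ij}z_{ij'} .
\]
Its mean is $N^{-1}\sum_i\bar y_{i\cdot}\bar z_{i\cdot}$. With $\zeta_{ij}=Z_{ij}/p-1$,
\[
NM^2(Q-EQ)=\sum_{i,j}\zeta_{ij}\bigl(My_{ij}\bar z_{i\cdot}+Mz_{ij}\bar y_{i\cdot}-y_{ij}z_{ij}\bigr)
+\sum_i\sum_{j\ne j'}\zeta_{ij}\zeta_{ij'}y_{ij}z_{ij'} .
\]
The $\zeta_{ij}$ are independent and centered, with variance at most $1/p$. So for fixed arrays with entries in $[-2,2]$,
\[
\var Q(y,z)\lesssim\frac{N^{-1}\sum_i(\bar y_{i\cdot}^2+\bar z_{i\cdot}^2)}{NMp}+\frac1{NM^2p^2}.
\]
Take $y=Y-\bar Y$. It follows that
\[
Q(y,y)=s_1^2+o_P(s_1^2+1/M),\qquad Q(y,1)=o_P(M^{-1/2}),\qquad Q(1,1)=O_P(1).
\]
The estimator $\widehat m=(NMp)^{-1}\sum_{i,j}Z_{ij}Y_{ij}$ satisfies $\widehat m-\bar Y=o_P(M^{-1/2})$. By bilinearity, the computable statistic $Q(Y-\widehat m,Y-\widehat m)$ equals $Q(y,y)+o_P(1/M)$, as required.

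\emph{One trial of the other two schemes.}
Choose integers $K\to\infty$ with $K\le\oC$ and $K^3=o(L/L^*)$. Put $w=1/(K\oC)$ and $b=\log(1/w)$. Assumption \ref{a:dim} gives $b\lesssim\log\uC$.

A trial draws $U$ uniformly from $(0,1)$, rows $I,I'$ uniformly, and columns $J_1,J_2,\dots$ uniformly, all independently. Put
\[
X_t=(Y_{IJ_t}-Y_{I'J_t})/2,\qquad \theta=(\bar Y_{I\cdot}-\bar Y_{I'\cdot})/2 .
\]
Given $(U,I,I')$, the $X_t$ are i.i.d.\ in $[-1,1]$ with mean $\theta$. Hoeffding's inequality bounds the conditional probability of $|\bar X_t-\theta|\ge x$ by $2e^{-tx^2/2}$, where $\bar X_t$ is the mean of the first $t$ draws. Note that $P(\theta^2>U)=E\theta^2=s_1^2/2$.

If $U\le w$, the trial succeeds without reading anything. Otherwise put $n_U=\lceil8b/U\rceil$. The nonadaptive trial succeeds if and only if $\bar X_{n_U}^2>U$. The adaptive trial uses the same rule, but stops early with a failure if $|\bar X_{t_k}|\le\sqrt U/2$ at one of the times $t_k=\lceil2^kK/U\rceil<n_U$, $k\ge0$.

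\emph{Success probability.}
Call the outcome wrong if it differs from $\one\{\theta^2>U\}$. Condition on $(I,I')$ and put $r=b^{-1/4}$. The probability of a wrong outcome is bounded by the following contributions.
\begin{itemize}
\item The values $U\le w$ contribute at most $w$.
\item If $U>w$ and $U\ge4\theta^2$, a wrong outcome requires $|\bar X_{n_U}-\theta|\ge\sqrt U/2$. This contributes at most $2e^{-b}=2w$.
\item The values of $U$ with $\bigl||\theta|-\sqrt U\bigr|<r\sqrt U$ have measure $O(r)\theta^2$.
\item The remaining values have measure at most $4\theta^2$. For each of them, the final comparison is wrong with probability at most $2e^{-4br^2}=o(1)$.
\item An early stop is wrong only if $U<\theta^2$. It then has probability at most $2\sum_{k\ge0}e^{-2^kK/8}=o(1)$.
\end{itemize}
For either trial, the success probability $q$ therefore satisfies
\begin{equation}\label{eq:q}
q\ge w,\qquad |q-s_1^2/2|\le3w+o(1)s_1^2 .
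\end{equation}
In particular, $s_1^2\lesssim q$.

\emph{Cost of a trial.}
The nonadaptive trial reads at most $2\int_w^1n_U\,dU\lesssim b^2$ cells on average. For the adaptive trial, suppose first that $U\ge16\theta^2$. Passing check $k$ then requires $|\bar X_{t_k}-\theta|\ge\sqrt U/4$. So the expected number of draws is at most
\[
t_0+\sum_{k\ge0}2t_{k+1}e^{-2^kK/32}\lesssim K/U .
\]
The event $U<16\theta^2$ has probability at most $8s_1^2$, and no trial costs more than $O(b/w)$. The expected cost of an adaptive trial is thus $O(Kb+bs_1^2/w)$.

\emph{The estimator.}
Repeat independent trials, and let $\nu$ be the index of the $K$th success. Then $E\nu=K/q$ and $\var\nu\le K/q^2$, so $K/\nu=q\{1+o_P(1)\}$. By \eqref{eq:q} and $w=o(1/M)$,
\[
2K/\nu=s_1^2+o_P(s_1^2+1/M).
\]
By Wald's identity, the adaptive scheme has expected cost
\[
O\bigl((K/q)(Kb+bs_1^2/w)\bigr)=O(K^2b/w)=O(K^3\oC\log\uC)=o(L).
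\]
The nonadaptive scheme carries out $\lceil2K/w\rceil$ trials, which is at least $\nu$ with probability tending to one. Its cells are determined by the seed, and their expected number is $O(Kb^2/w)=O(K^2\oC\log^2\uC)=o(L)$. Each scheme stops and returns zero if it runs out of trials or would exceed $L/2$ cells. By the above and Markov's inequality, this has vanishing probability.
\end{proof}

\begin{proof}[Proof of part (ii)]
Transpose if necessary so that $N\le M$. Pass to a subsequence on which $L\le cL^*$ for a constant $c\ge1$, and put $\kappa=10^{-3}/c$. Let $Y_{ij}$ be the sign of $G_{ij}$. Under $P_0$ and under every $P_{v,\eps}$, this array obeys Assumption \ref{a:sampling}. Any scheme for $Y$ is also a scheme for $G$.

Suppose that $(\widehat D-D)/(1+D)\to0$ in probability under $P_0$, since otherwise we are done. By Lemma \ref{lem:hard}, the event $\cE=\{\widehat D\le2+\kappa/6\}$ then has $P_0$-probability tending to one. The same lemma gives laws $P_{v,\eps}$ under which $\cE$ and $D\ge2+\kappa/3$ hold together with probability at least $2/5$. On that event,
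\[
\frac{D-\widehat D}{1+D}\ge\frac{\kappa/6}{3+\kappa/3}>0 .\qedhere
\]
\end{proof}

To see that knowledge of $\bar Y$ does not help, take such a sign array with $\lfloor N/2\rfloor$ rows and stack it on its negative. Add a row of zeros if $N$ is odd. The stacked array has $\bar Y=0$ and $s_2^2=0$. A scheme for it can be simulated on the original array, within the same class and with at most twice the budget. The row calculation in Lemma \ref{lem:hard} is unchanged. The argument above, with $\kappa$ reduced by a constant factor and with the null limit of $D$ equal to $1$, then shows that \eqref{eq:recover} still fails.

\subsection{Proof of Corollary \ref{cor:conservative}}\label{app:cor}

\begin{proof}
Put $\kappa=10^{-3}L^*/(n\max\{c,1\})$, which meets the conditions of Lemma \ref{lem:hard} for large $n$. Let $\cE=\{\widehat D<\kappa/3\}$. If $P_0(\cE)\ge1/2$ along a subsequence, that lemma gives a law of sign arrays under which $P(\widehat D<D)\ge2/5$. But this probability is at most $1/3$ conditionally on every array. Hence $P_0(\cE)<1/2$ for all large $n$. The convergence $D\to2$ is also part of Lemma \ref{lem:hard}.
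\end{proof}

\subsection{Proof of Theorem \ref{thm:envelope}}\label{app:envelope}

\begin{proof}
It is enough to prove the lower bound for $\mathcal H_1(v)$ and the upper bound for the union.

\emph{Lower bound.}
Take $\eps_0=v$ and $\eps_1=(\log L)^{-2}$. For $\eps\in[\eps_0,\eps_1]$ we have $\delta\le1$, so $P_{v,\eps}\in\mathcal H_1(v)$. Also $H\sim\log L$, so $\eps_1H\to0$ and $vL/H\to\lambda$. Applying Lemma \ref{lem:main} to the acceptance event gives $\liminf\beta_{L,\alpha}(\mathcal H_1(v))\ge(1-\alpha)e^{-\gamma\lambda}$.

\emph{Upper bound, Step 1: parameters.}
The condition $L=o(\uC\log\uC)$ implies $L/\log L=o(\uC)$. Put
\[
\rho=\max\Bigl\{\frac1{\log L},\ \frac{L}{\uC\log L}\Bigr\}^{1/2},\qquad
T=\Bigl\lceil\frac{L}{\rho\log L}\Bigr\rceil .
\]
Then $\rho\to0$, $\rho\log L\to\infty$, $T\to\infty$ and $T=o(L\wedge\uC)$. Fix an integer $K\ge5$. Let $R$ be $(1-4/K)\gamma L/(\rho\log L)$, rounded down to a multiple of $K^2$. Eventually $R+T\le\uC$. Designate $R$ rows and $R$ columns as \emph{test lines}, and a further $T$ rows and $T$ columns as reserves.

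\emph{Step 2: the rule for one line.}
Each test line requests readings from its own cells, one at a time. Join the partial sums of its readings by independent Brownian bridges to obtain a path $X(t)$. After the first reading, retain the line with probability $1\wedge\rho(X(1)^2-1)_+$. Put $\tau=1$ if the line is not retained, and
\[
\tau=\inf\{t\ge1:X(t)^2\le t\}
\]
if it is. For $1\le t<T$, the line requests reading $t+1$ if and only if $\tau>t$. The test rejects if some line has $\tau>T$, or if serving all requests would take more than $L$ cells.

Step 3 serves every request with a previously unread cell, chosen on the basis of the past. We analyze the procedure run to completion, ignoring the budget. If $G_{ij}=a_i+e_{ij}$, the transcript has the same law as if the $t$th cell read in row $i$ returned $a_i+e'_{it}$, for an infinite i.i.d.\ standard normal array $(e'_{it})$. Given $(a_i)$, we may thus regard the paths of the test rows as independent Brownian motions on $[0,\infty)$ with drifts $a_i$. The corresponding statement holds for the test columns under $\mathcal H_2(v)$. Both hold under $P_0$. We never use the joint law of the row paths and the column paths.

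Under $P_0$, Lemma \ref{lem:boundary}(i) gives
\begin{equation}\label{eq:survive}
P_0(\tau>t)\le\rho/(\gamma t),\qquad t\ge1 .
\end{equation}
Hence the null probability that some line has $\tau>T$ is at most $2R\rho/(\gamma T)\le2\rho\to0$.

\emph{Step 3: sharing cells between rows and columns.}
Split the test rows into $K^2$ equal batches. Put $d_0=0$ and $d_k=\lfloor T^{k/K}\rfloor$ for $1\le k\le K$. \emph{Row job} $(m,k)$ serves the requests of batch $m$ for readings numbered $d_{k-1}+1,\dots,d_k$. Define column jobs likewise. There are $K^3$ jobs of each kind.

By \eqref{eq:survive}, the null expectation of the number of requests that one line makes in one job is at most
\[
1+\frac\rho\gamma\Bigl(2+\frac{\log T}{K}\Bigr)\le\{1+o(1)\}\frac{\rho\log L}{\gamma K}.
\]
Its second moment is at most $1+\sum_{t=1}^{T-1}(2t+1)\rho/(\gamma t)\lesssim T$. Lines within a batch are independent, and $RT=o(L^2)$. By Chebyshev's inequality, under $P_0$ every job contains at most
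\begin{equation}\label{eq:job}
(1-4/K)L/K^3+o_P(L)
\end{equation}
requests.

Run the jobs in increasing order of $m+k$. Pair row job $(m,k)$ with column job $(m',k')$, where
\[
k'=K-1-k,\qquad m'=m+k-k',
\]
whenever the latter exists. This pairing is one-to-one. Since $m'+k'=m+k$, paired jobs can be run together. Since $|m'-m|<K$ for $k\le K-2$, at most $2K^2+K\cdot K$ row jobs are unpaired, and equally many column jobs. The total number of pairs and unpaired jobs is therefore at most $K^3+3K^2$.

Within a pair, repeatedly find a requesting row and a requesting column whose common cell is unread. Read that cell and give it to both. When this is no longer possible, serve the remaining row requests from reserve columns and the remaining column requests from reserve rows. Serve unpaired jobs from the reserves too. The reserves suffice because no line makes more than $T$ requests.

Consider the moment at which sharing stops. If one of the two jobs is finished, the number of cells used by the pair equals the number of requests in the other job. Otherwise, every requesting row has already shared a cell with every requesting column. Such a column has had at most $d_{k'}$ readings, so at most $d_{k'}$ rows are still requesting. They make at most $d_kd_{k'}\le T=o(L)$ further requests in this job. In both cases, \eqref{eq:job} also bounds the number of cells used by the pair. Under $P_0$, the whole procedure thus reads at most
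\[
(1+3/K)(1-4/K)L+o_P(L)
\]
cells. This is below $L$ with probability tending to one. Together with Step 2, this shows that the size $\alpha_L$ of the test tends to zero.

\emph{Step 4: power.}
Take a law in $\mathcal H_1(v)$; the case of $\mathcal H_2(v)$ is symmetric. Use $1\wedge z\ge z-z^2/4$, Lemma \ref{lem:boundary}(ii) and $|a_i|\le1$. For each test row we get
\[
P(\tau=\infty\mid a_i)\ge\rho a_i^2-\tfrac{11}4\rho^2a_i^2\ge(1-3\rho)\rho a_i^2 .
\]
The test rejects if any row has $\tau=\infty$, whether or not the budget runs out first. The rows are independent. So, uniformly over the alternatives, the acceptance probability is at most
\[
\exp\{-(1-3\rho)R\rho v\}\to\exp\{-(1-4/K)\gamma\lambda\}.
\]
Finally, when the test would accept, reject instead with probability $\alpha-\alpha_L$, which is positive for large $L$. The size is then at most $\alpha$, and the acceptance probability is multiplied by $1-\alpha+o(1)$. Since $K$ was arbitrary, the upper bound follows.
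\end{proof}

\section{Useful Lemmas}\label{app:lemmas}

Define an even function $h$ by $h(y)=0$ for $|y|\le1$ and
\[
h(y)=(y-1)^2+\int_1^y(y-s)^2e^{(s^2-1)/2}\,ds\qquad\text{for }y>1 .
\]
Put $u(x,t)=t\,h(x/\sqrt t)$ for $t>0$, and $u(0,0)=0$.

\begin{lemma}[The Potential]\label{lem:potential}
The following hold for all $(x,t)$ with $t>0$, and for $(x,t)=(0,0)$.
\begin{enumerate}
\item[(i)] If $Z$ is standard normal, then $Eu(x+Z,t+1)\le u(x,t)+1$.
\item[(ii)] For each $\gamma'>\gamma$ there is $A\ge2$, depending only on $\gamma'$, such that
\[
\int_0^\infty\{\ell_\delta(x,t)-A\}_+\,\frac{d\delta}{\delta^3}\le\frac{\gamma'}2\,u(x,t).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) On $y>1$ we have $h'''(y)=2e^{(y^2-1)/2}$, with $h(1)=h'(1)=0$ and $h''(1+)=2$. There the function $g=h''-yh'+2h$ satisfies $g''=h''''-yh'''=0$, $g(1+)=2$ and $g'(1+)=0$. So $g=2$ on $y>1$, and
\[
\partial_tu+\tfrac12\partial_x^2u=\one\{x^2>t\}\qquad\text{for }x^2\ne t .
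\]
On $t>0$, the function $u$ is continuously differentiable and $\partial_xu$ is locally Lipschitz. Hence It\^o's formula applies \citep[Section 2.10]{Krylov}. Since $u\ge0$, localization and Fatou's lemma give the claim for $t>0$. For $(0,0)$, apply the claim at $(0,t)$ and let $t\downarrow0$, using Fatou's lemma again.

(ii) Both sides vanish at $(0,0)$. For $t>0$, the left side equals $t\,I_A(|x|/\sqrt t)$, where
\[
I_A(y)=\int_0^\infty\bigl\{\cosh(sy)e^{-s^2/2}-A\bigr\}_+\,\frac{ds}{s^3}.
\]
For $A\ge2$, the integrand vanishes when $sy\le1$, and the expression in braces is at most $\frac12e^{sy-s^2/2}$. Therefore, as $y\to\infty$,
\[
I_A(y)\le\tfrac12e^{y^2/2}\int_{1/y}^\infty e^{-(s-y)^2/2}\,\frac{ds}{s^3}
\le\{1+o(1)\}\sqrt{\pi/2}\;y^{-3}e^{y^2/2}.
\]
For the last step, split the integral at $y-\sqrt y$; the lower part is at most $y^4e^{-y/2}$. Three applications of l'H\^opital's rule give $h(y)\sim2e^{-1/2}y^{-3}e^{y^2/2}$. The ratio of the two leading constants is $\gamma/2$. So there is $y_0$, independent of $A\ge2$, such that $I_A\le(\gamma'/2)h$ on $[y_0,\infty)$. Now take $A=\max\{2,e^{y_0^2/2}\}$. Since $\cosh(sy)e^{-s^2/2}\le e^{y^2/2}$, we have $I_A=0$ on $[0,y_0]$.
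\end{proof}

\begin{lemma}[Hard Sign Arrays]\label{lem:hard}
Let $N\le M$, and let $Y_{ij}$ be the sign of $G_{ij}$. Under $P_0$, $D(Y)\to2$ in probability.

Further, fix one of the three classes. Let $\kappa$ be a positive sequence bounded away from zero, with $\kappa\le\sqrt N$ and $\kappa L\le10^{-3}L^*$, and put $v=\kappa/M$. Consider any schemes in the class with budget $L$, and any transcript events with $P_0(\cE)\ge1/2$. Then there are $\eps\in[N^{-1/2},1]$ such that, for all large $N$,
\[
P_{v,\eps}\bigl(\cE\cap\{D(Y)\ge2+\kappa/3\}\bigr)\ge2/5 .
\]
\end{lemma}

\begin{proof}
\emph{The value of $D$.}
Take any sequence $\eps\in[N^{-1/2},1]$. Then $v\le N^{-1/2}$ and $\delta\le1$. Given $(a_i)$, the entries of $Y$ are independent, with means $\mu_i=2\Phi(a_i)-1$, where $\Phi$ is the standard normal distribution function. By concavity of $\Phi$ on $[0,1]$, we have $0.46\,a_i^2\le\mu_i^2\le a_i^2$.

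The variables $M\bar Y_{i\cdot}^2$ are i.i.d., with mean $1+(M-1)E\mu_1^2$ and second moment $O(1+M^2\eps\delta^4)=O(1+\kappa^2/\eps)$. The row means are independent and symmetric, so $E[M\bar Y^2]\le(1+\kappa)/N$. Since $N\eps\to\infty$,
\[
Ms_1^2=1+(M-1)E\mu_1^2+o_P(1+\kappa).
\]
Given $(a_i)$, the variables $\sqrt N\,\bar Y_{\cdot j}$ are i.i.d., with variance $1-N^{-1}\sum_i\mu_i^2$ and uniformly bounded fourth central moments. Since $v\to0$, this gives $Ns_2^2=1+o_P(1)$. Hence $P_{v,\eps}(D\ge2+\kappa/3)\to1$. The same calculation with all $a_i=0$ gives $D\to2$ under $P_0$.

It remains to find $\eps$ with $P_{v,\eps}(\cE)\ge0.45-o(1)$. Write $c_0=10^{-3}$.

\emph{Bernoulli schemes.}
Here $vL\le c_0\sqrt N$. Take $\eps=1$. For fixed $t$ and $S\sim N(0,t)$, we have $E\ell_\delta(S,t)^2=\cosh(\delta^2t)$. Condition on the seed, and bound the Kullback--Leibler divergence of each row by $\log(1+\chi^2)$. For the transcript this yields
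\begin{equation}\label{eq:kl}
\mathrm{KL}(P_{v,1}\,\|\,P_0)\le E\sum_i\log\cosh(vt_i)\le\frac{v^2}2\Bigl(\frac{L^2}N+L\Bigr).
\end{equation}
Since $v\sqrt N\le1$, the right side is at most $c_0$. By Pinsker's inequality, the total variation distance is below $0.05$.

\emph{Nonadaptive schemes.}
Here $vL\le c_0\log^2N$. Let $\eps$ range over the powers of two in $[N^{-1/2},N^{-1/4}]$. For large $N$ there are at least $(\log N)/3$ of them. Condition on the seed, so that the $t_i$ are fixed and the rows are independent. Call row $i$ \emph{long} for $\eps$ if $t_i\delta^2>(\log N)/8$, that is, if $\eps<8vt_i/\log N$.

A row that is not long has chi-square divergence
\[
\eps^2\{\cosh(t_i\delta^2)-1\}\le\eps^2t_i\delta^2e^{t_i\delta^2}\le N^{-1/8}vt_i .
\]
These divergences sum to $o(1)$, uniformly in $\eps$ and in the seed. So these rows together contribute $o(1)$ to the total variation distance. Each long row contributes at most $\eps$. Summing geometric series,
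\[
\sum_\eps\eps\cdot\#\{i:\ i\text{ is long for }\eps\}\le\sum_i\frac{16vt_i}{\log N}\le16c_0\log N .
\]
Now average over the seed and over $\eps$. For some $\eps$, the total variation distance is at most $48c_0+o(1)$, which is eventually below $0.05$.

\emph{Adaptive schemes.}
Here $vL\le c_0\log N$. Apply Lemma \ref{lem:main} with $\eps_0=N^{-1/2}$, $\eps_1=N^{-1/4}$ and $\lambda=4c_0$, and note that $e^{-4\gamma c_0}>0.99$.
\end{proof}

\begin{lemma}[The Square-Root Boundary]\label{lem:boundary}
Let $X$ be a Brownian motion started at zero, with unit variance and drift $a$. Let $\Omega_T$ be the event that $X(t)^2>t$ for all $t\in[1,T]$, and put $\Omega_\infty=\bigcap_T\Omega_T$.
\begin{enumerate}
\item[(i)] If $a=0$ and $1\le T<\infty$, then $E[(X(1)^2-1)\one_{\Omega_T}]=1/(\gamma T)$.
\item[(ii)] For every $a$, we have $E[(X(1)^2-1)\one_{\Omega_\infty}]=a^2$ and $E[(X(1)^2-1)^2\one_{\Omega_\infty}]\le a^4+10a^2$.
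\end{enumerate}
\end{lemma}

\begin{proof}
By time inversion, $W(s)=sX(1/s)$, with $W(0)=a$, is a driftless Brownian motion started at $a$. So $m_s=W(s)^2-s$ is a continuous martingale, and $m_1=X(1)^2-1$. The event $\Omega_T$ says that $m_s>0$ on $[1/T,1]$. Stopping $m$ at its first zero after $1/T$ gives
\[
E[m_1\one_{\Omega_T}]=E(m_{1/T})_+ .
\]
For $a=0$, the right side is $T^{-1}E(Z^2-1)_+=T^{-1}\sqrt{2/(\pi e)}$, with $Z$ standard normal. This proves (i). For any $a$, letting $T\to\infty$ gives the first claim in (ii).

That claim settles the second one when $a=0$. By symmetry we may now take $a>0$. Define
\[
g(x,s)=(x^2-s)^2+8s^{3/2}(x-\sqrt s)+10(1-s)(x^2-s).
\]
Direct differentiation gives $\partial_sg+\frac12\partial_x^2g=-6(x-\sqrt s)^2\le0$. Moreover $g\ge0$ when $x\ge\sqrt s$ and $s\le1$. Hence $g(W(s),s)$, stopped when $W(s)$ first equals $\sqrt s$, is a nonnegative supermartingale on $[0,1]$. It starts at $a^4+10a^2$, and on $\Omega_\infty$ its final value is at least $m_1^2$.
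\end{proof}

\end{document}
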